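# Small Tree-Sums Are Hard to Find: A Conditional Lower Bound for Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive signal can require a product of leaf counts in a single decision tree, but only their sum in a tree-sum. We ask whether an efficient algorithm can realize this saving when the features are dependent. Fix a number of features $d\ge3$, and suppose that a sum of $m$ stumps interpolates the data. A single interpolating tree with $O(m^d)$ leaves can then be computed in polynomial time. We prove that, in the worst case, no polynomial-time algorithm finds a model with $m^{\kappa-\varepsilon}$ rules, $\kappa=\max\{2,\lfloor d/2\rfloor\}$, whose mean squared error is below a constant $c_d>0$. This assumes either a slightly superpolynomial form of the planted clique hypothesis or a planted dense subgraph hypothesis. The bound covers every weighted sum of axis-aligned boxes, including tree-sums, boosted trees, forests and rule ensembles. The responses lie in $[0,1]$, but the stumps may have polynomially large heights. With bounded heights, the bound holds for inverse polynomial error. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out every constant-factor approximation of the model size. Three features are needed: with two, $O(m\log n)$ stumps that interpolate $n$ points can be found efficiently.

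## 1. Introduction

Models built from a few logical rules can be checked by hand, which is a main reason for using them in medicine and other high-stakes fields. It has been argued that such models need not sacrifice accuracy [1]. This argument needs two things: a small accurate model must exist, and it must be possible to find it.

Tan et al. [2] made progress on both. They observed that a single tree duplicates subtrees when it represents an additive function, whereas a *tree-sum* does not. A sum of $m$ stumps on $d$ features has $m$ splits, while the equivalent single tree can have order $m^d$ leaves. They proposed Fast Interpretable Greedy-Tree Sums (FIGS), and proved that in the large-sample limit it *disentangles* additive components on independent blocks of features. As a next step, they suggested optimizing globally over tree-sums.

Real features are dependent. The underlying question is therefore whether *any* efficient algorithm can replace the product by the sum without assuming independence. Under standard kinds of average-case hardness assumption, we show that none can. Even when $m$ stumps fit the data exactly, every efficient algorithm sometimes needs nearly $m^{\lfloor d/2\rfloor}$ rules to reach a small constant error. Efficiently computable tree-sums thus suffer a curse of dimensionality in their size, and improve on a single tree by at most about a square root.

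To illustrate the difficulty, take three features. A data point $(a,b,c)$ with response $y$ imposes the linear equation
$$f_1(a)+f_2(b)+f_3(c)=y$$
on an additive model, and finding sparse solutions of linear systems is hard. But a tree-sum is not obliged to solve the system. It can draw a box around $(a,b,c)$ and discard the equation at a cost of six splits. Our main task is to build data on which discarding even one equation costs nearly $m^{\lfloor d/2\rfloor}$ boxes, although an honest solution costs only $m$ stumps.

Below, Sec. 2 sets up the problem and Sec. 3 reviews related work. Sec. 4 states the results and outlines the argument, and Sec. 5 discusses what remains open. Complete proofs are in the Supplement.

## 2. Fitting tree-sums: problem description and run-time

A *box* is a product of $d$ intervals. A *rule model of size $s$* is a linear combination of $s$ box indicators, with arbitrary coefficients. Every leaf of a tree is a box, so a tree-sum with $s$ splits is a rule model of size at most $2s+1$. Forests, boosted trees and RuleFit ensembles of rules [3] are also rule models. A *stump* is a function $h\,\mathbf 1\{x_j\ge\theta\}$ with $\theta\ge-\infty$, and $|h|$ is its *height*.

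**The fitting problem.** The input is an integer $m$ and data $(\mathbf x_i,y_i)_{i=1}^n$, with $\mathbf x_i\in\mathbb Z^d$ and rational $y_i\in[0,1]$. Points may repeat. We are promised that a sum of at most $m$ stumps interpolates the data. The goal is a small rule model $F$ with small error
$$\operatorname{MSE}(F)=\frac1n\sum_{i=1}^n\big(F(\mathbf x_i)-y_i\big)^2 .$$
The dimension $d$ is fixed, so the exponent of a polynomial run-time may depend on it.

**Baseline algorithms.** Least squares on all stumps interpolates the data, so the only difficulty is model size. The promised function is also a single tree with at most $(1+m/d)^d$ leaves. Dynamic programming over boxes finds a smallest interpolating tree in time $n^{O(d)}$ [4]. Hence size $O(m^d)$ is always attainable efficiently.

**Hardness hypotheses.** Our main theorem needs only one of the following. To *distinguish* two distributions means to do so by a randomized algorithm whose error probabilities tend to zero.

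**(PC) Planted clique.** For some $\delta\in(0,1/2)$, no algorithm with run-time $\nu^{O(\log\log\nu)}$ distinguishes $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^\delta\rceil$ random vertices.

**(PDS) Planted dense subgraph.** For every sufficiently small $\gamma>0$, no polynomial-time algorithm distinguishes $G(\nu,\nu^{-1/2})$ from the same graph with an independent copy of $G(K,K^{-3/4})$ added on $K=\lceil\nu^\gamma\rceil$ random vertices.

Planted clique is commonly conjectured to require time $\nu^{\Omega(\log\nu)}$ [5], which implies (PC). Hypothesis (PDS) is a case of the dense-versus-random conjecture [6, 7] and lies in the regime of known low-degree lower bounds [8].

## 3. Related work and its connections to our results

Optimal single trees are NP-hard to construct when the number of features is part of the input [9, 10]. In fixed dimension they are tractable, and they satisfy oracle inequalities without assumptions on the feature distribution [4, 11]. They pay a statistical price on additive signals [12], which motivated FIGS. Our result shows that tree-sums lose this tractability already with three features. Exact algorithms for majority-vote ensembles are studied in [13].

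The closest lower bounds concern sparse linear regression [14–18]. For example, Foster, Karloff and Thaler [17] rule out a factor $2^{\log^{1-\delta}p}$ in sparsity for $p$ columns, and a polynomial factor under a projection games conjecture. Those reductions choose the columns of the design matrix freely. We can choose only the locations of points in $\mathbb R^d$, and the algorithm may then use every box as a column. We also need a gap of $k$ versus $k^C$ for arbitrarily large $C$. On the positive side, ill-conditioned sparse regression is tractable with few outlying eigenvalues [19] or a random support [20].

We borrow several tools: symmetrization [21], superimposed codes [22], and randomized graph products, whose analysis we adapt from [5]. Our layered system resembles monotone satisfying assignment problems [23], with the added difficulty that real values can cancel. The two-feature algorithm is an application of region growing [24], as used for unique games in [25].

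## 4. Theoretical investigations

Throughout, $\kappa=\max\{2,\lfloor d/2\rfloor\}$.

**Theorem 1 (A computational curse of dimensionality).** *For every $d\ge3$ there is $c_d>0$ with the following property. Assume (PC) or (PDS), and let $\varepsilon>0$. No randomized polynomial-time algorithm, on every input of the fitting problem, returns with probability at least $2/3$ a rule model of size at most $m^{\kappa-\varepsilon}$ with $\operatorname{MSE}<c_d$.*

*This remains true if the promised stumps have heights at most $2n^2$. Under (PDS), it remains true if in addition $n\le m^{C}$, for a constant $C=C(d,\varepsilon)$.*

The theorem applies to FIGS and to any efficient refinement of it, such as one with pruning, backfitting or bagging. It also applies to test error: draw samples from the uniform distribution on the data set. Knowing the entire distribution does not help the learner.

**Theorem 2 (Worst-case inapproximability).** *Let $d\ge3$ and $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always returns a rule model of size at most $Cm$ with $\operatorname{MSE}<c_d$.*

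**Proposition 3 (Two features are easy).** *For $d=2$, a polynomial-time algorithm returns an interpolating sum of $O(m\log n)$ stumps.*

**The role of stump heights.** If the promised heights sum to $V$, the orthogonal greedy algorithm reaches error $V^2/s$ with $s$ stumps [26]. Hardness at constant error therefore requires large stumps, and dependence among the features allows these to cancel on the data. Dividing the responses by $2n^2$ shows that Theorem 1 also holds for heights at most one, with error threshold $c_d/(4n^4)$.

**Outline of the proof.** The argument has three steps.

1. From a graph we build a linear system that either has a solution with $k$ nonzero entries, or has no approximate solution with $k^C$ large entries.
2. We encode each equation by data points in which it is repeated $0,1,\dots,\kappa-1$ times, spread over the coordinates in all possible ways. If a model has no interaction of order $\kappa$, its average prediction is a low-degree polynomial in the number of repetitions. Differentiating at zero extracts a solution of the linear system. Low-order interactions therefore cannot discard an equation.
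3. We tile $R^d$ copies of the data. This multiplies the number of stumps by $R$, but placing an interaction of order $\kappa$ in most copies takes order $R^\kappa$ boxes.

Taking $R$ much larger than $k$ gives $m\approx R$ against a lower bound of order $R^\kappa$.

## 5. Discussion

Under either hypothesis, there are data sets on which accuracy and interpretability are compatible, yet no efficient algorithm achieves both. A guarantee that an efficient method matches the best small tree-sum must therefore restrict the feature distribution, the signal or the required accuracy.

**The exponent.** We place the best achievable exponent between $\max\{2,\lfloor d/2\rfloor\}$ and $d$. We have not determined its exact value.

**Assumptions.** Theorem 1 is conditional on average-case hypotheses. From $\mathrm P\ne\mathrm{NP}$ alone we obtain only Theorem 2. A worst-case replacement for step 1 would remove this difference, because steps 2 and 3 are deterministic and unconditional.

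**Model class.** Our feature distributions are finitely supported and strongly dependent. The error bound concerns squared loss on raw predictions. We make no claim about clipped predictions, classification, or mild dependence.

---

# Supplement

Sec. S1 turns linear systems into data sets, and Sec. S2 turns graphs into linear systems. Sec. S3 obtains suitable graphs from the hypotheses. Secs. S4–S6 prove the three results of Sec. 4. We put $t=\kappa-1$, and $C_d$ denotes a constant depending only on $d$.

## S1. From linear systems to data

A *sum system* has real variables, one of them called $z$, and relations
$$x_a=\sum_{b\in J}x_b,\qquad a\notin J,$$
where $J$ may be empty. Every variable occurs in some relation. The *size* $M$ is the total number of occurrences of variables in relations. For positive integers $k,k',\Lambda$, the system is:

- *$(k,\Lambda)$-complete* if it has a solution with $z=1$ and all values in $[0,\Lambda]$, in which the nonzero variables account for at most $k$ occurrences;
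- *$(k',\Lambda)$-sound* if, for every $\eta>0$, any assignment that satisfies each relation to within $\eta$, and has at most $k'$ variables of absolute value above $\eta$, obeys $|z|\le\Lambda\eta$.

**Proposition 4 (Embedding).** *Fix $d\ge3$. There are $c_d>0$ and a deterministic algorithm with the following properties. Given a sum system and integers $k,\Lambda,R$, it runs in time polynomial in $M,k,\Lambda,R$. It outputs a data set and an integer $m$ with $R\le m\le C_d(k+\log(\Lambda M))R$, such that:*

*(a) if the system is $(k,\Lambda)$-complete, then at most $m$ stumps of height at most $2n^2$ interpolate the data;*

*(b) if it is $(k',\Lambda)$-sound, then every rule model of size at most $c_d\min\{R^\kappa,Rk'\}$ has $\operatorname{MSE}\ge c_d$.*

### S1.1 Equations in three variables

A *simple equation* $e$ is a set of at most three variables whose sum is required to vanish. Its residual is $\rho_e(x)=\sum_{a\in e}x_a$. When the variables are ordered, a *jump* of $x$ is a pair of consecutive variables with different values.

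**Lemma 5.** *In time polynomial in $M$ and $\Lambda$, one can construct an ordered list of variables containing a variable $o$, together with simple equations $e$ and positive integer multiplicities $n_e$ of sum $W$, such that:*

*(a) if the sum system is $(k,\Lambda)$-complete, the equations have a solution with $x_o=1$, with $O(k+\log(\Lambda M))$ jumps, and with entries at most $W^2$ in absolute value;*

*(b) if it is $(k',\Lambda)$-sound, every $x$ with at most $k'$ jumps satisfies*
$$|x_o|\le15\Big(\sum_e\frac{n_e}{W}\rho_e(x)^2\Big)^{1/2}.\tag{1}$$

*Proof.* For a relation $x_a=x_{b_1}+\dots+x_{b_l}$ with $l\ge1$, introduce variables $s_1,\dots,s_l,\bar s_1,\dots,\bar s_l$, listed consecutively in this order. Impose
$$s_{i-1}+x_{b_i}+\bar s_i=0,\qquad s_i+\bar s_i=0,\qquad x_a+\bar s_l=0,$$
with $s_0$ omitted. For $l=0$, impose $x_a=0$. Immediately before each original variable, insert a dummy variable, with the equation that the dummy is zero. Call these the *core* equations, and let $M_0=O(M)$ be their number.

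Let $L$ be the least integer with $2^L\ge\sqrt7\,\Lambda M_0^{3/2}$. Put $z_0=x_o$ and $z_L=z$. For $0\le i<L$, append new variables and the *chain* equations
$$z_i+z_i'=0,\qquad z_i+z_i''=0,\qquad z_i'+z_i''+z_{i+1}=0.$$
These force $z_{i+1}=2z_i$. Give each core equation multiplicity $2^L$, and each chain equation at level $i$ multiplicity $M_02^{L-i}$. Then $2^L\le W\le7M_02^L$.

For (a), multiply the given solution by $2^L$ and extend it. A run of partial sums changes value only at a nonzero term or at an end of the run. There are thus at most $6k+6L$ jumps. All entries are bounded by $2^L\Lambda\le W^2$.

For (b), let $\Delta$ be the square root in (1). Each core residual is at most $\sqrt{7M_0}\,\Delta$ in absolute value. The residual of an original relation is a signed sum of distinct core residuals, so it is at most $\eta=\sqrt7M_0^{3/2}\Delta$. Apart from at most $k'$ exceptions, each original variable equals its dummy, and so is at most $\eta$ in absolute value. Soundness gives $|z|\le\Lambda\eta\le2^L\Delta$, by a limit if $\Delta=0$.

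The chain equations give $|z_{i+1}-2z_i|\le3\sqrt{7\cdot2^i}\,\Delta$. Therefore
$$|z_0|\le2^{-L}|z|+\sum_{i<L}2^{-i-1}|z_{i+1}-2z_i|\le15\Delta.\qquad\square$$

### S1.2 Low-order interactions cannot discard an equation

Number the variables of Lemma 5 as $1,\dots,V$, in order. Define the ordered alphabet
$$\Gamma:\quad 0,\ (1,1),\dots,(V,1),\ (1,2),\dots,(V,2),\ \dots,\ (V,t),$$
and identify it with $\{0,\dots,|\Gamma|-1\}$. We call $w$ the *weight* of the letter $(a,w)$. A *word* is an element $\sigma\in\Gamma^d$, and its *content* is the multiset of its nonzero letters.

A multiset is *balanced for $e$* if its letters involve only variables in $e$, and there is $\lambda\in\{0,\dots,t\}$ such that the letters of each $a\in e$ have total weight $\lambda$. Such a multiset has at most $3t$ letters.

The *base data set* consists of:

- for each $e$, $n_e$ copies of every word whose content is balanced for $e$, with response $0$;
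- for each $0\le\lambda\le t$, $W$ copies of every word whose content is $\lambda$ letters $(o,1)$, with response $\lambda/t$.

We call the latter *output words*. The base data set has between $W$ and $C_dW$ points.

Suppose that $x$ solves the equations and $x_o=1$. Put $\phi(0)=0$ and $\phi(a,w)=wx_a/t$. Then
$$\sigma\mapsto\sum_{j=1}^d\phi(\sigma_j)\tag{2}$$
interpolates the base data.

A *change point* of an interval is a pair of consecutive integers, exactly one of which lies in the interval.

**Lemma 6.** *Suppose that (1) holds for all $x$ with at most $k'$ jumps. Let $F$ be a rule model on $\Gamma^d$ in which each box depends on at most $t$ coordinates. Suppose that the intervals of its boxes have at most $k'$ change points inside $\Gamma$ in total. Then the mean squared error of $F$ on the base data is at least $1/C_d$.*

*Proof.* **Step 1: symmetrization.** Expand $F$ as a linear combination of products
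$$\prod_{j\in S}\mathbf 1\{\sigma_j=g_j\},\qquad |S|\le t,\quad g_j\ne0.$$
Suppose that the letter $g$ occurs $\alpha_g$ times in such a product. Identify a multiset with its vector of counts $\mu$. The average of the product over all words of content $\mu$ is
$$\frac{\prod_g(\mu_g)_{\alpha_g}}{(d)_{|S|}},$$
where $(u)_i=u(u-1)\cdots(u-i+1)$. Hence there is a polynomial $P$ of degree at most $t$ such that $P(\mu)$ is the average of $F$ over words of content $\mu$, whenever $\mu$ has at most $d$ letters.

Fix numbers $\gamma_0,\dots,\gamma_t$ such that $p'(0)=\sum_\lambda\gamma_\lambda p(\lambda)$ for all univariate polynomials $p$ of degree at most $t$. Let $u_a$ be the count vector of the single letter $(a,1)$, and define
$$\xi_a=\nabla P(0)\cdot u_a=\sum_{\lambda=0}^t\gamma_\lambda P(\lambda u_a).$$
Since $t\le d$, this is a fixed combination of values of $F$ on words over $\{0,(a,1)\}$. If no interval changes between $(a,1)$ and $(a+1,1)$, then $\xi_a=\xi_{a+1}$. So $\xi$ has at most $k'$ jumps.

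**Step 2: extension to large balanced multisets.** Let $\delta_e$ be the maximum of $|F|$ over words balanced for $e$. We claim that
$$|P(\mu)|\le C_d\delta_e\quad\text{for every multiset $\mu$ balanced for $e$.}\tag{3}$$
We use induction on the number $D\le3t$ of letters. For $D\le d$, the value $P(\mu)$ is an average of values of $F$, so the bound holds. This settles $d=3$, where $t=1$.

Now let $d\ge4$ and $D\ge d+1$. Pair up letters belonging to the same variable, leaving at most one letter per variable. Each pair defines a move that replaces $(a,w),(a,w')$ by $(a,w+w')$. If three letters are left over, they define one more move: subtract their smallest weight from all three weights, and delete letters of weight zero.

These moves act on disjoint letters. Each preserves balance and reduces the number of letters. Their number is at least
$$\Big\lceil\frac{D-2}{2}\Big\rceil\ge\Big\lfloor\frac d2\Big\rfloor=t+1.$$
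Let $v_1,\dots,v_{t+1}$ be the changes in the count vector made by $t+1$ of the moves. Since $P$ has degree at most $t$,
$$\sum_{J\subseteq\{1,\dots,t+1\}}(-1)^{|J|}P\Big(\mu+\sum_{j\in J}v_j\Big)=0.$$
For every nonempty $J$, the argument is a smaller balanced multiset. Each of the at most $3t$ induction steps loses a factor of at most $2^{t+1}$, which proves (3).

**Step 3: differentiation.** The multiset $\lambda\sum_{a\in e}u_a$ is balanced for $0\le\lambda\le t$. By linearity of the derivative and (3),
$$|\rho_e(\xi)|=\Big|\nabla P(0)\cdot\sum_{a\in e}u_a\Big|=\Big|\sum_\lambda\gamma_\lambda P\Big(\lambda\sum_{a\in e}u_a\Big)\Big|\le C_d\delta_e.$$
Let $\delta_{\rm out}$ be the largest absolute error of $F$ on an output word. Since $\sum_\lambda\gamma_\lambda\lambda=1$, we have $|\xi_o-1/t|\le C_d\delta_{\rm out}$. Applying (1) to $\xi$ gives
$$\frac1{t^2}\le C_d\Big(\delta_{\rm out}^2+\sum_e\frac{n_e}W\delta_e^2\Big).$$
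The total squared error is at least $W\delta_{\rm out}^2+\sum_en_e\delta_e^2$, and there are at most $C_dW$ points. $\square$

### S1.3 Proof of Proposition 4

For each $b\in\{0,\dots,R-1\}^d$, translate the base data by $|\Gamma|b$, keeping the responses. Call this copy *block $b$*, and output the union of the blocks.

For (a), let $k_1=6k+6L$ be the bound on jumps from Lemma 5. Extend $\phi$ in (2) periodically. It has at most $t(k_1+1)+1\le3tk_1$ jumps per period. Thus $m=3dtk_1R$ stumps interpolate the data, with heights at most $2W^2\le2n^2$.

For (b), take a rule model of size $s$ and a uniformly random block. Each interval has at most two change points, and the coordinates of $b$ are independent. A given box therefore has change points inside the block in at least $\kappa$ coordinates with probability at most
$$\binom d\kappa(2/R)^\kappa\le4^dR^{-\kappa}.$$
The expected total number of change points inside the block's coordinate ranges is at most $2ds/R$.

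Suppose that $s\le R^\kappa/4^{d+1}$ and $s\le Rk'/(8d)$. By a union bound and Markov's inequality, the restriction of the model satisfies the hypotheses of Lemma 6 in at least half of the blocks. Its overall error is then at least $1/(2C_d)$. $\square$

## S2. From graphs to linear systems

Fix an integer $A\ge10$ and put $B=A(A-9)$. Consider a graph on $N$ vertices, each carrying one of $q=r^A$ colors, where $r\ge2048$ is an integer and $q\le N\le2^r$. Call the graph:

- *clustered* if it has a nonempty set $Q$ of at most $q^6$ vertices, each having a neighbor in $Q$ of every color;
- *locally sparse* if every set of $s\le2r^B$ vertices spans at most $rs$ edges.

**Lemma 7 (A large sparsity gap).** *Let $\Lambda=(4N)^{A(B+2)+2}$. In time polynomial in $N$, one can construct a sum system that is $(r^{16A},\Lambda)$-complete if the graph is clustered, and $(r^B,\Lambda)$-sound if it is locally sparse.*

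The system is layered. An active vertex must activate an edge of every color, and an active edge activates both of its endpoints in the next layer. Inside a cluster this process stays small, while in a locally sparse graph it expands. A superimposed code prevents most endpoints from being switched off by cancellation.

*Proof.* **Construction.** Choose a prime $p\in(8r^3,16r^3]$. Identify the vertices with distinct polynomials of degree less than $r$ over $\mathbb F_p$. For $h=(\alpha,\beta)\in\mathbb F_p^2$, let $\Phi_h=\{v:v(\alpha)=\beta\}$. Distinct polynomials agree at fewer than $r$ points, so:

> (∗) For any vertex and any $8r^2$ or fewer other vertices, some $\Phi_h$ contains the first and none of the others.

Let $\mathcal H=\mathbb F_p^2\times\{\mathrm{in},\mathrm{out}\}$ and $H=|\mathcal H|\le512r^6$. Note that $H\le r^7$ and $4rH\le r^8$.

There is a variable $X_{v,\omega}$ for each vertex $v$ and each string $\omega$ over $\mathcal H$ of length at most $A$. There is a variable $Y_{v,u,\omega}$ for each ordered pair of adjacent vertices and each string of length less than $A$. The relations are
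$$z=\sum_vX_{v,\emptyset},\tag{4}$$
$$X_{v,\omega}=\sum_{u\sim v,\ u\text{ of color }j}Y_{v,u,\omega}\quad\text{for every color }j,\tag{5}$$
$$X_{v,\omega(h,\mathrm{out})}=\sum_{u\sim v,\ u\in\Phi_h}Y_{v,u,\omega},\qquad X_{v,\omega(h,\mathrm{in})}=\sum_{u\sim v,\ u\in\Phi_h}Y_{u,v,\omega},\tag{6}$$
where $|\omega|<A$ in (5) and (6). Since $H^A\le q^7\le N^7$, the size is polynomial in $N$.

**Completeness.** Set $X_{v_0,\emptyset}=1$ for one $v_0\in Q$, and set the other $X_{v,\emptyset}$ to zero. For each $v\in Q$ and each color, fix one neighbor $u\in Q$ of that color, and set $Y_{v,u,\omega}=X_{v,\omega}$. Set all other $Y$ variables to zero, and define the next layer by (6).

All values lie in $[0,N^A]$, and every nonzero $X$ or $Y$ variable involves only vertices of $Q$. There are at most $4H^Aq^7$ such variables, each in at most $2q$ relations. The number of occurrences is at most $8r^{15A}+1\le r^{16A}$.

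**Soundness.** Put $\Theta=4N$. Suppose that all relations hold to within $\eta$, that at most $r^B$ variables exceed $\eta$ in absolute value, and that $|z|>\Lambda\eta$. Define
$$\tau_i=|z|\,\Theta^{-1-i(B+2)},$$
so that $\tau_A>\Theta\eta$. We claim that for each $0\le i\le A$, there are a string $\omega$ of length $i$ and a vertex set $S_i$ with
$$|S_i|\ge r^{i(A-8)},\qquad |X_{v,\omega}|\ge\tau_i\quad(v\in S_i).$$
For $i=A$ this is a contradiction, since $A(A-8)>B$. The case $i=0$ follows from (4).

Assume the claim for some $i<A$, and let
$$E(\tau)=\{(v,u):|Y_{v,u,\omega}|\ge\tau\}.$$
By (5), $|E(\tau_i/\Theta)|\ge q|S_i|$. Also $|E(\tau)|\le r^B$ for $\tau>\eta$. Hence some $\tau=\tau_i\Theta^{-j}$ with $1\le j\le B+1$ satisfies
$$|E(\tau/\Theta)|\le r|E(\tau)|.$$

The pairs in $E(\tau)$ touch at most $2r^B$ vertices. By local sparsity, they touch at least $|E(\tau)|/(2r)$ vertices. The number of vertices lying in more than $8r^2$ pairs of $E(\tau/\Theta)$ is at most
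$$\frac{2r|E(\tau)|}{8r^2}=\frac{|E(\tau)|}{4r}.$$
So at least $|E(\tau)|/(4r)$ vertices lie in a pair of $E(\tau)$ and in at most $8r^2$ pairs of $E(\tau/\Theta)$.

For such a vertex $v$, property (∗) supplies a sum in (6) that contains one term of absolute value at least $\tau$, and whose other terms are all below $\tau/\Theta$. Thus, for some $g\in\mathcal H$,
$$|X_{v,\omega g}|\ge\tau-N\tau/\Theta-\eta\ge\tau/2\ge\tau_{i+1}.$$
A single $g$ serves at least $q|S_i|/(4rH)\ge r^{A-8}|S_i|$ of these vertices. This completes the induction. $\square$

## S3. From the hypotheses to graphs

**Lemma 8.** *Fix $A\ge10$. There are randomized maps from the graphs in (PC), and from those in (PDS) for sufficiently small $\gamma$, to colored graphs as in Sec. S2, with $r\to\infty$. With probability tending to one, a planted input becomes clustered and an unplanted input becomes locally sparse. For (PC), both $N$ and the run-time are $\nu^{O(\log\log\nu)}$. For (PDS), the run-time is polynomial, $N=\nu$ and $r=\nu^{\Omega(1)}$.*

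*Proof for (PDS).* Keep the graph, and let $r=\lfloor K^{1/(5A)}\rfloor$. Color the vertices independently and uniformly with $q=r^A$ colors. Choose $\gamma$ so small that $2r^B\le\nu^{1/4}$ for large $\nu$.

In the planted case, let $Q$ be the planted set, so that $|Q|=K\le q^6$. A given vertex of $Q$ lacks a neighbor in $Q$ of a given color with probability at most
$$(1-K^{-3/4}/q)^{K-1}\le\exp(-K^{1/20}/2).$$
A union bound shows that the graph is clustered with probability $1-o(1)$.

In the unplanted case, let $s\le\nu^{1/4}$. The probability that some $s$ vertices span at least $10s$ edges is at most
$$\nu^s\big(s\nu^{-1/2}\big)^{10s}\le\nu^{-3s/2}.$$
The sum over $s$ is $o(1)$.

*Proof for (PC).* Let $G$ be the input graph. Put
$$\ell=\lceil\log\log\nu\rceil,\qquad r=\lceil\log^2\nu\rceil,\qquad q=r^A,\qquad b=\lfloor\delta\ell/4\rfloor.$$
For each color, create $\lceil\nu^{(1-\delta/2)\ell}\rceil$ *nodes*. Label each node by an independent uniform $\ell$-tuple of vertices of $G$. Join two distinct nodes if the union of their labels is a clique in $G$. The number of nodes satisfies $q\le N\le2^r$ for large $\nu$.

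In the planted case, the number of nodes of a given color whose labels lie in the clique is binomial, with mean at least $\nu^{\delta\ell/2}$. With probability $1-o(1)$ there are two of every color, and these $2q$ nodes form a cluster.

Now consider the unplanted case, and let $s\le2r^B=2^{O(\ell)}$. If the labels of $s$ nodes cover fewer than $bs$ vertices, then at least $(1-\delta/4)\ell s$ of their entries repeat an earlier entry. The probability that this happens for some $s$ nodes is at most
$$N^s2^{\ell s}(\ell s/\nu)^{(1-\delta/4)\ell s}\le\big[2q(2\ell s)^\ell\nu^{-\delta\ell/4}\big]^s.$$
The sum over $s$ is $o(1)$. Condition on labels for which this never happens. They are independent of $G$.

By Hall's theorem, for any $s\le2r^B$ nodes we can choose pairwise disjoint $b$-element subsets of their labels. Any $rs$ edges among these nodes then force $b^2rs$ distinct edges of $G$. The probability that some $s$ nodes span at least $rs$ edges is at most
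$$N^s(s^2)^{rs}2^{-b^2rs}\le(N4^{-r})^s\le N^{-s}.$$
Here we used $s^2\le2^{b^2-2}$ for large $\nu$, and $N\le2^r$. Summing over $s$ finishes the proof. $\square$

## S4. Proof of Theorem 1

We may assume that $\varepsilon<1$. Choose $A\ge10$ so large that
$$\lfloor B/\kappa\rfloor\ge34Ad/\varepsilon.$$
Starting from a graph in (PC) or (PDS), apply Lemmas 8 and 7. Then apply Proposition 4 with
$$k=r^{16A},\qquad k'=r^B,\qquad R=r^{\lfloor B/\kappa\rfloor}.$$
The data set has size $N^{O(1)}$. Since $\log(\Lambda M)=O(r)$, for large $r$ we have
$$m\le r^{17A}R\le R^{1+\varepsilon/(2d)}.$$
Consequently,
$$m^{\kappa-\varepsilon}\le R^{\kappa-\varepsilon/2}\le c_dR^\kappa=c_d\min\{R^\kappa,Rk'\}.$$

With probability $1-o(1)$, a planted graph yields a valid input to the fitting problem, with heights at most $2n^2$. With probability $1-o(1)$, an unplanted graph yields data on which every rule model of size at most $m^{\kappa-\varepsilon}$ has error at least $c_d$.

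Suppose that the algorithm excluded by the theorem exists. Run it $\lceil\log\nu\rceil$ times, stopping each run at its polynomial time bound. Check the size and error of each output, and report "planted" if some output meets both requirements. Both error probabilities tend to zero.

The total run-time is $N^{O(1)}$. This is $\nu^{O(\log\log\nu)}$ for (PC) and polynomial for (PDS), contradicting the respective hypothesis. Finally, under (PDS) we have $m\ge r=N^{\Omega(1)}$, so $n\le m^C$. $\square$

## S5. Proof of Theorem 2

We use the following result of Bellare, Goldwasser, Lund and Russell, in the form used in [15]. For every integer $c\ge2$, given a family $\mathcal S$ of subsets of a set $U$ and an integer $K$, it is NP-hard to distinguish between two cases:

- some $K$ members of $\mathcal S$ partition $U$;
- every cover of $U$ uses at least $cK$ members.

Let $T=(|U||\mathcal S|)^2$ and $\Lambda=4|\mathcal S|$. Form the sum system
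$$z=\sum_{S\ni u}X_S\quad(u\in U),\qquad X_{S,i}=X_S\quad(S\in\mathcal S,\ 1\le i\le T).$$
In the first case, the indicator of the partition shows that the system is $(k,\Lambda)$-complete with $k=4KT$.

In the second case, it is $(k',\Lambda)$-sound with $k'=cKT-1$. Indeed, suppose that the relations hold to within $\eta$ and $|z|>\Lambda\eta$. Then the sets with $|X_S|>3\eta$ cover $U$. Their copies give at least $cKT$ variables of absolute value above $\eta$.

Apply Proposition 4 with $R=k'$. In the first case, $m\le C_dKTR$ stumps interpolate the data. In the second, since $\kappa\ge2$, error below $c_d$ requires more than $c_dRk'$ boxes. This exceeds $Cm$ once $c$ is large enough in terms of $C$ and $d$. An algorithm of the excluded kind would therefore distinguish the two cases. $\square$

## S6. Proof of Proposition 3

Write the model as $u(x_1)-v(x_2)$. Form the bipartite graph whose vertices are the observed values of the two features and whose edges are the data points. On each connected component, the equations $u(x_{i1})-v(x_{i2})=y_i$ determine the values up to one common shift.

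Form a multigraph with one vertex per component, and one edge for each pair of consecutive observed values of a feature. The edge represents the requirement that no jump occur between these values. This requirement fixes the difference of two shifts. Call a cycle or loop *inconsistent* if its equations have no solution. The jumps of the promised model give at most $m$ edges that meet every inconsistent cycle.

Now minimize the total of nonnegative edge lengths, subject to every inconsistent cycle having length at least one. The optimum $Z$ is at most $m$.

This linear program has a polynomial-time separation oracle. Suppose that an inconsistent cycle has length below one, and take a shortest-path tree rooted on it. Each edge of the cycle, together with the tree paths to its endpoints, forms a closed walk no longer than the cycle. The discrepancies of these walks add up to the discrepancy of the cycle, so one of them is inconsistent. It therefore suffices to examine the fundamental cycles of a shortest-path tree from every root.

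Delete the edges of length at least $1/3$, of which there are at most $3Z$. Region growing [24] deletes $O(Z\log n)$ more edges, so that each remaining component has a rooted spanning tree whose root paths are shorter than $1/3$. Every remaining fundamental cycle is then shorter than one, and hence consistent.

Choose shifts that satisfy all remaining edges. The resulting model interpolates the data and jumps only at deleted edges, so it is a sum of $O(m\log n)$ stumps. $\square$
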